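# A Factor of Three per Degree: Exact Rates for Polynomial Stein Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial control variates built from Stein operators integrate polynomials exactly when the target is Gaussian. For other targets some variance usually remains at every degree. This paper determines how fast it decays when the log-density is a polynomial. For a quartic potential with positive convex leading form, vector-field control variates of degree $k$ match the geometric rate of best polynomial approximation until that rate reaches $3^{-k}$. There they saturate: polynomial integrands outside a proper subspace have residual variance $3^{-k+o(k)}$. The constant 3 depends on neither the dimension nor the coefficients of the potential. The same law holds for the scalar Langevin operator on lattice $\phi^4$ targets. We also treat potentials of higher degree, show that convexity of the leading form cannot be dropped, and deduce that one pass of stochastic gradient descent gives integration error $O_P(n^{-0.91})$ in the quartic case.

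## 1 Introduction

This paper concerns the computation of $\Pi[f]=\int f\,\mathrm d\Pi$, where $\Pi$ has density $\pi\propto e^{-V}$ on $\mathbb R^d$. A *control variate* (CV) is a function $g$ with $\Pi[g]=0$. Averaging $f-g$ in place of $f$ preserves the integral, and changes the variance to $\mathrm{Var}_\Pi[f-g]$.

Stein operators turn polynomials, kernels and neural networks into CVs without using the normalizing constant (Assaraf and Caffarel, 1999; Mira et al., 2013; Oates et al., 2017). Si et al. (2020) put these constructions in one framework and trained them by stochastic gradient descent (SGD). Their Proposition 1 gives conditions under which the least achievable variance tends to zero along nested classes, such as polynomials of increasing degree. It gives no rate.

They also describe a simpler method, which is to regress $f$ on polynomials and integrate the fit exactly. That method is usually unavailable, because it needs the moments of $\Pi$. This suggests a question: *how much is lost by using Stein's identities in place of the moments?* For polynomial potentials the loss can be computed. In the main cases below, nothing is lost in the geometric rate up to a universal threshold, and further regularity of a generic integrand gains nothing beyond it.

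Section 2 reviews related work. Section 3 defines the classes, the thresholds and the training procedure. Section 4 states the results, and Section 5 checks them on an example. Proofs are in Appendix A.

## 2 Background

Several lines of work bear on the question.

- Polynomial CVs are exact for Gaussian targets and polynomial integrands; see South and Sutton (2024). Portier and Segers (2019) express the error of a growing family of CVs through its best residual variance, which is the quantity computed here.
- For kernel CVs, Oates et al. (2019) and Barp et al. (2022) prove rates in the sample size on compact domains. Their exponents deteriorate with the dimension.
- In physics, Stein's identities are called Schwinger–Dyson equations. Bhattacharya et al. (2023) use them as polynomial CVs for lattice $\phi^4$ models, and recall that integrals over complex contours satisfy the same equations. In one dimension, Berenstein and García Martínez (2026) obtain an error of order $e^{-c\sqrt k}$ for a different method, which truncates the quartic moment recursion.
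- Weighted approximation of entire functions on the line is treated by Mhaskar (1996). For weighted polynomials in several variables, see Bloom (2009).

We know of no earlier determination of the exact rate in the degree for a non-Gaussian polynomial potential.

The proofs borrow several ideas. Bounding polynomials along complex ellipses comes from the theory of convex bodies (Lundin, 1985; Burns et al., 2005). Deforming exponential weights while an operator stays elliptic is standard in analytic microlocal analysis (Sjöstrand, 1982). The density argument in Lemma 5 follows Taylor (1971). The inequality for convex quartics in Proposition 3 is of the type studied by El Khadir (2020). The new ingredients are an explicit family of weights that measures polynomial approximation in $L^2(\Pi)$, and the solution of the Stein equation in the resulting spaces.

## 3 Methods

### 3.1 Classes of Control Variates

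Throughout, $V$ is a real polynomial of degree $q=2r\ge4$. Its *leading form* $Q$, the homogeneous part of degree $q$, is assumed positive on $\mathbb R^d\setminus\{0\}$. The lower-order terms are arbitrary, so $\Pi$ may be multimodal even when $Q$ is convex.

The two Stein operators considered by Si et al. act on vector fields and on scalar functions respectively:
$$\mathcal L_{\rm L}u=\nabla\cdot u-\nabla V\cdot u,\qquad \mathcal L_{\rm SL}u=\Delta u-\nabla V\cdot\nabla u .$$
Let $\mathcal P_k$ be the real polynomials of total degree at most $k$, and let $\|\cdot\|_\Pi$ be the norm of $L^2(\Pi)$. For real $f\in L^2(\Pi)$ put
$$E_k=\min_{p\in\mathcal P_k}\|f-p\|_\Pi^2,\quad J_k^{\rm L}=\min_{u\in\mathcal P_k^d}\mathrm{Var}_\Pi[f-\mathcal L_{\rm L}u],\quad J_k^{\rm SL}=\min_{u\in\mathcal P_k}\mathrm{Var}_\Pi[f-\mathcal L_{\rm SL}u].$$
Thus $E_k$ is the variance achievable if the moments were known. With $\bullet$ standing for L or SL, the geometric rates are
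$$\tau(f)=\limsup_k E_k^{1/k},\qquad \rho_\bullet(f)=\limsup_k (J_k^\bullet)^{1/k}.$$
Since $E_{k+q}\le J_k^{\rm L}\le J_k^{\rm SL}$, we have $\tau\le\rho_{\rm L}\le\rho_{\rm SL}\le1$. Polynomials have $\tau(f)=0$.

### 3.2 Thresholds

Let $\beta_q$ be the largest modulus of a zero of
$$B(\omega)=\sum_{j=0}^{r-1}\binom{q-1}{j}\omega^j .$$
For example, $\beta_4=1/3$ and $\beta_6=1/\sqrt{10}$. The coefficients are positive and strictly increasing, so $0<\beta_q<1$ by the Eneström–Kakeya theorem.

Choose a zero $\beta_qe^{-2i\gamma}$ with $\gamma\in(0,\pi/2]$. Let $\zeta$ be the unit complex number in the direction of $e^{i\gamma}+\beta_qe^{-i\gamma}$. For $q=4$ we have $\zeta=i$.

The dot product on $\mathbb C^d$ will always be bilinear. For $a\in\mathbb C^d$, expand $\nabla Q(a+t\bar a)=\sum_jt^jG_j(a)$ and split the sum:
$$\xi_t(a)=\sum_{j<r}t^jG_j(a),\qquad \eta_t(a)=\sum_{j\ge r}t^jG_j(a).$$
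Let $t_{\rm L}$ be the largest $t\in[0,1]$ such that $\xi_t(a)=0$ for some $a\neq0$. Define $t_{\rm SL}$ in the same way from the equation $\xi_t(a)\cdot\eta_t(a)=0$. For real $x$ and complex $\alpha\ne0$,
$$\xi_t(\alpha x)=\alpha^{q-1}B(t\bar\alpha/\alpha)\,\nabla Q(x).\tag{1}$$
By (1), homogeneity and compactness, both maxima exist and $\beta_q\le t_{\rm L}\le t_{\rm SL}$.

### 3.3 Selection of a Control Variate

Split $n=3m$ independent draws from $\Pi$ into three equal parts. Let $\mathbf b(x)$ be a vector listing the constant 1 and a basis of the CVs of degree $k$.

1. Compute the empirical Gram matrix $\hat M$ of $\mathbf b$ on the first part, and put $\varphi=\hat M^{-1/2}\mathbf b$. If $\hat M$ is singular, use no CV.
2. Starting from $\theta=0$, pass once through the second part with the update $\theta\leftarrow\theta+\alpha(f-\theta\cdot\varphi)\varphi$, where $\alpha=(\log m)^2/m$. Skip points at which $\alpha|\varphi|^2>1$.
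3. Write $\theta\cdot\varphi$ as a constant plus a CV $g$. Return the average $\hat I_n$ of $f-g$ over the third part.

This is the least-squares SGD of Si et al., with whitening and a skipping rule added. For fixed $d$ and $k=O(\log n)$, it costs $n(\log n)^{O(1)}$ operations.

## 4 Theoretical Assessment

The first result says that, above the threshold, Stein CVs have the same geometric rate as regression with known moments.

**Proposition 1.** *If $Q$ is convex, then for either operator and every $f\in L^2(\Pi)$,*
$$\tau(f)\le\rho_\bullet(f)\le\max\{\tau(f),\,t_\bullet\}.$$

The second is a barrier. It applies however the coefficients are trained, and it does not require convexity.

**Proposition 2.** *If $\tau(f)<\beta_q$, then $f$ extends to an entire function and the integral*
$$D(f)=\int_{\mathbb R^d}\big(f(\zeta x)-\Pi[f]\big)\,e^{-V(\zeta x)}\,\mathrm dx$$
*converges absolutely. If $D(f)\ne0$, then $\liminf_k(J_k^\bullet)^{1/k}\ge\beta_q$ for both operators. Moreover:*

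*(i) for every $V$, some polynomial $f$ has $D(f)\ne0$;*

*(ii) for almost every $b\in\mathbb R^d$, the potential $V(x)-b\cdot x$ has $D(x_1)\ne0$;*

*(iii) if $V$ is an even quartic, then $D(x_1^2)\ne0$.*

The two bounds meet when $t_\bullet=\beta_q$.

**Proposition 3.** *One always has $t_{\rm SL}<1$. In addition:*

*(i) $t_{\rm L}=1/3$ for every convex quartic $Q$;*

*(ii) $t_{\rm SL}=1/3$ if $Q(x)=\sum_jc_j|x^{(j)}|^4$, where the blocks $x^{(j)}$ partition the coordinates;*

*(iii) $t_{\rm L}=\beta_q$ if $Q(x)=\sum_jc_jx_j^q$, and $t_{\rm SL}=\beta_q$ if $d=1$.*

Together these give the main result.

**Corollary.** *Let $V$ be a quartic with convex leading form, in any dimension.*

- *If $\tau(f)\ge1/3$, then $\rho_{\rm L}(f)=\tau(f)$.*
- *If $\tau(f)<1/3$, then $J_k^{\rm L}\le3^{-k+o(k)}$. If also $D(f)\ne0$, then $J_k^{\rm L}=3^{-k+o(k)}$.*

*The same holds for $\mathcal L_{\rm SL}$ in the setting of Proposition 3(ii).*

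That setting includes lattice $\phi^4$ models with any quadratic interaction. Proposition 3(iii) gives the corresponding exact rates in higher degree. Some condition on the leading form is needed, as the next result shows.

**Proposition 4.** *Let $V=x_1^2x_2^2+\epsilon(x_1^4+x_2^4)$ with $0<\epsilon<1/8$, and let $f=x_1^2$. Then $\liminf_k(J_k^{\rm L})^{1/k}\ge\exp(-C\epsilon^{1/4})$ for an absolute constant $C$.*

Finally, the geometric rates can be realized by SGD. Put $\kappa_q=r\binom{2r}{r}4^{-r}$.

**Proposition 5.** *Let $\rho_\bullet(f)<\rho<1$ and $k=\lfloor\kappa\log n\rfloor$, where $0<\kappa<\kappa_q$. The estimator of Section 3.3 satisfies*
$$\hat I_n-\Pi[f]=O_P\big(n^{-\frac12-\frac\kappa2\log(1/\rho)}\big).$$

Since $\kappa_4=3/4$, in the setting of the Corollary every exponent below $\frac12+\frac38\log3=0.9119\ldots$ is attained for polynomial $f$.

## 5 Numerical Illustration

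One case can be checked independently. Take $d=1$, $V=x^4/4$ and $f=x^2$. The orthonormal polynomials satisfy $xp_j=\sqrt{c_{j+1}}\,p_{j+1}+\sqrt{c_j}\,p_{j-1}$, where (Freud, 1976)
$$c_j(c_{j-1}+c_j+c_{j+1})=j,\qquad c_0=0,\qquad c_1=\frac{2\Gamma(3/4)}{\Gamma(1/4)},\qquad c_j\sim\sqrt{j/3}.$$
Integration by parts gives
$$-\mathcal L_{\rm L}p_{j-1}=jc_j^{-1/2}p_j+(c_jc_{j+1}c_{j+2})^{1/2}p_{j+2}.$$
For even $k$, the optimal residual is therefore proportional to $y_2p_2+y_4p_4+\dots+y_{k+2}p_{k+2}$, where
$$y_2=1,\qquad y_{j+2}=-\frac{j\,y_j}{c_j\sqrt{c_{j+1}c_{j+2}}}.$$
Hence $\mathrm{Var}_\Pi[f]/J_k^{\rm SL}=y_2^2+y_4^2+\dots+y_{k+2}^2$.

| Degree $k$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Variance reduction factor | 6.31 | 41.0 | 290 | $2.18\times10^3$ | $1.70\times10^4$ |
| Gain over degree $k-2$ | 6.31 | 6.50 | 7.08 | 7.50 | 7.78 |

Freud's asymptotics show that the last row tends to $9=3^2$, in agreement with the Corollary.

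## 6 Conclusion

For quartic potentials with convex leading form, using Stein's identities in place of moments caps the variance reduction at a factor of three per degree, and the cap is attained. The obstruction is the integral over $i\mathbb R^d$, which satisfies the same identities as $\Pi$.

The exponents do not depend on the dimension, but the constants and the $o(k)$ terms depend on $d$, $V$ and $f$. We have not determined the exact rate when $\tau(f)<\beta_q$ and $D(f)=0$. Nor have we shown that $t_{\rm L}$ or $t_{\rm SL}$ is sharp when it exceeds $\beta_q$. In particular, it remains open whether the scalar operator is exponentially worse than the vector operator for some convex quartic.

## Appendix A: Proofs of Theoretical Results

### A.1 Some Elements from Analysis

Polynomials and Stein operators are extended holomorphically to $\mathbb C^d$. We write $\partial=(\partial/\partial z_j)_j$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The *Levi form* of a smooth real function $\phi$ is the matrix $(\partial_j\bar\partial_l\phi)$. The function is *plurisubharmonic* (psh) if this matrix is positive semidefinite. The unit disc is $\mathbb D$, and the positive constants $c,C$ may change from line to line.

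We use four known results.

**(H)** Suppose $\phi$ is smooth on $\mathbb C^d$ with Levi form at least $I$. If $v$ is smooth and $\int|\bar\partial v|^2e^{-2\phi}<\infty$, there is an entire $u$ with $\int|u-v|^2e^{-2\phi}\le2\int|\bar\partial v|^2e^{-2\phi}$ (Hörmander, 1990, Lemma 4.4.1).

**(OT)** Suppose $\Theta$ is psh on $\mathbb C^d\times\mathbb D$ and $w_0\in\mathbb D$. If $g$ is entire and $\int|g|^2e^{-2\Theta(\cdot,w_0)}<\infty$, there is a holomorphic $\tilde g$ on $\mathbb C^d\times\mathbb D$ with $\tilde g(\cdot,w_0)=g$ and $\int|\tilde g|^2e^{-2\Theta}<\infty$ (Ohsawa and Takegoshi, 1987; Błocki, 2013, Theorem 1).

**(PV)** Since $x\cdot\nabla V(x)\ge c|x|^q$ for large $|x|$, the equation $\mathcal L_{\rm SL}u=p-\Pi[p]$ has a solution of polynomial growth on $\mathbb R^d$ for each polynomial $p$ (Pardoux and Veretennikov, 2001, Theorem 1). It is smooth by elliptic regularity.

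**(G)** For smooth $w$, one has $|\nabla w(x)|\le C_d(\delta^{-1}\sup|w|+\delta\sup|\Delta w|)$. The suprema are over the real ball of radius $\delta$ about $x$ (Gilbarg and Trudinger, 2001, Theorem 3.9).

### A.2 A Family of Weights

Expand $Q(a+t\bar a)=\sum_jt^jQ_j(a)$ and $\nabla^2Q(a+t\bar a)=\sum_jt^jH_j(a)$. Coefficients with indices out of range are zero. We have $\bar Q_j=Q_{q-j}$ and $\bar G_j=G_{q-1-j}$. Differentiating the expansions gives
$$\partial_aQ_j=G_j,\quad\partial_{\bar a}Q_j=G_{j-1},\quad\partial_aG_j=H_j,\quad\partial_{\bar a}G_j=H_{j-1},\quad jQ_j=G_{j-1}\cdot\bar a.\tag{2}$$
The middle coefficients $Q_r(a)$ and $H_{r-1}(a)$ are the averages over $\theta$ of $Q$ and $\nabla^2Q$ at the real points $ae^{-i\theta}+\bar ae^{i\theta}$. Hence $Q_r(a)\ge c|a|^q$. The matrix $H_{r-1}(a)$ is real symmetric, and it is positive semidefinite if $Q$ is convex.

For $0\le t<1$, each $z\in\mathbb C^d$ can be written uniquely as $z=a+t\bar a$, with $a=(z-t\bar z)/(1-t^2)$. Define
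$$\Psi_t(z)=\tfrac12t^rQ_r(a)+\mathrm{Re}\sum_{j>r}t^jQ_j(a).$$
This is a homogeneous polynomial of degree $q$ in $(z,\bar z)$. It is smooth in $t$, and $\Psi_0=0$.

**Lemma 1.**

*(a) $2\partial\Psi_t(z)=\eta_t(a)$ and $\partial_t\Psi_t(z)=\frac r2t^{r-1}Q_r(a)$. In particular $\Psi_t-\Psi_s\ge c_{s,t}|z|^q$ for $s<t$.*

*(b) For real $x$, $\Psi_t(x)=\psi(t)Q(x)$. Here $\psi$ increases strictly to $\psi(1)=\frac12$, and $2\psi'(1)=\kappa_q$.*

*(c) For every $C_0$ there is $t<1$ such that $\Psi_t(x+iy)\ge\frac13Q(x)+C_0|y|^q$ for all $x,y\in\mathbb R^d$.*

*(d) If $Q$ is convex, then $\Theta(z,w)=\Psi_{|w|^2}(z)$ is psh on $\mathbb C^d\times\mathbb D$.*

*Proof.* (a) By (2) and $\bar G_r=G_{r-1}$,
$$\mathrm d\Psi=\mathrm{Re}\big[\eta_t(a)\cdot(\mathrm da+t\,\mathrm d\bar a+\bar a\,\mathrm dt)\big]+\tfrac r2t^{r-1}Q_r(a)\,\mathrm dt .$$
The expression in parentheses is $\mathrm dz$.

(b) Here $a=x/(1+t)$, so
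$$\psi(t)=(1+t)^{-q}\Big[\tfrac12\tbinom qrt^r+\sum_{j>r}\tbinom qjt^j\Big].$$
By (a), $\psi'(t)=\frac r2\binom qrt^{r-1}(1+t)^{-q}$.

(c) The subsets of the unit sphere on which the inequality is strict are open and increase with $t$. They cover the points with $y=0$, by (b). If $y\ne0$, then $|a|\ge|y|/(1-t)$, so (a) gives $\Psi_t(x+iy)\to\infty$ as $t\to1$. Compactness and homogeneity finish the argument.

(d) Since $\partial_{\bar z}=(1-t^2)^{-1}(\partial_{\bar a}-t\partial_a)$, the identities (2) give a telescoping sum:
$$2\,\partial\bar\partial\Psi_t=\frac{t^r}{1-t^2}H_{r-1}(a)\succeq0 .$$
Every point with $w\neq0$ lies on a holomorphic curve $w\mapsto(b/w+\bar bw,\,w)$, along which $a=b/w$. On this curve, (a) gives
$$2\partial_z\Theta=\sum_{j\ge r}G_j(b)\,w^{2j-q+1},\qquad 2\partial_w\Theta=rQ_r(b)/w .$$
Both are holomorphic in $w$, so the tangent vector of the curve lies in the kernel of the Levi form of $\Theta$. That vector and the $z$-directions span $\mathbb C^{d+1}$. The Levi form is therefore positive semidefinite for $w\ne0$, and by continuity also for $w=0$. ∎

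### A.3 Polynomial Approximation

For $0<t<1$, let $\mathcal E_t$ be the Banach space of entire functions with $\|g\|_{\mathcal E_t}=\sup|g|e^{-\Psi_t}<\infty$. By Lemma 1(b), it embeds continuously in $L^2(\Pi)$. By Lemma 1(a) and Cauchy's estimates on unit balls, differential operators with polynomial coefficients map $\mathcal E_s$ continuously to $\mathcal E_t$ when $s<t$.

**Lemma 2.** *For $0<s<t<1$ there is $C$ such that $\|p\|_{\mathcal E_t}\le Cs^{-k/2}\|p\|_\Pi$ for all $k$ and all $p\in\mathcal P_k$. If $\tau(f)<t$, the orthogonal projections $f_k$ of $f$ onto $\mathcal P_k$ converge in $\mathcal E_t$ to an extension of $f$.*

*Proof.* Write $z=a+s\bar a$, and put $b=\sqrt s\,a$ and
$$h(w)=\tfrac12Q_r(b)+\sum_{j>r}Q_j(b)\,w^{2j-q}.$$
Then $\mathrm{Re}\,h(\sqrt s)=\Psi_s(z)$. At $w=e^{i\theta}$, the point $x_\theta=b/w+\bar bw$ is real and $2\,\mathrm{Re}\,h(w)=Q(x_\theta)$.

Fix $\lambda>1$. For real $x$, the function $w^kp(x+b/w+\bar bw)e^{-\lambda h(w)}$ is entire in $w$. Cauchy's formula at $w=\sqrt s$ gives
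$$s^k|p(x+z)|^2e^{-2\lambda\Psi_s(z)}\le C\int_0^{2\pi}|p(x+x_\theta)|^2e^{-\lambda Q(x_\theta)}\,\mathrm d\theta .$$
For $|x|\le1$ we have $\lambda Q(x_\theta)\ge V(x+x_\theta)-C$. Hence
$$\int_{|x|\le1}|p(z+x)|^2\,\mathrm dx\le Cs^{-k}e^{2\lambda\Psi_s(z)}\|p\|_\Pi^2 .$$
Replace $z$ by $z+iy$, integrate over $|y|\le1$, and apply the mean value inequality. If $\lambda$ is close to 1, then $\lambda\Psi_s(z+iy)\le\Psi_t(z)+C$. This proves the first claim.

For the second, take $\tau(f)<s<t$. The bounds $\|f_{k+1}-f_k\|_{\mathcal E_t}\le Cs^{-k/2}E_k^{1/2}$ are then summable. ∎

**Lemma 3.** *Let $Q$ be convex, $g\in\mathcal E_s$ and $s<t<1$. There are complex polynomials $p_k$ of degree at most $k$ such that $\limsup_k\|P(g-p_k)\|_\Pi^{2/k}\le t$ for every differential operator $P$ with polynomial coefficients.*

*Proof.* Apply (OT) with the weight of Lemma 1(d) and $w_0=\sqrt t$. Expand the extension as $\sum_ng_n(z)w^n$. The weight is radial in $w$, so
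$$\int_{\mathbb C^d}|g_n(z)|^2\int_0^1v^ne^{-2\Psi_v(z)}\,\mathrm dv\,\mathrm dz\le C\qquad\text{for all }n .$$
For $|z|\ge2$ and $v\le|z|^{-2}$, we have $\Psi_v(z)\le Cv^r|z|^q\le C$. The inner integral is then at least $c_n|z|^{-2n-2}$. Homogeneous holomorphic polynomials of different degrees are orthogonal on spheres, so $g_n$ is a polynomial of degree at most $n$.

Let $t<t'<t''<1$. The inner integral is also at least $(t')^{n+1}e^{-2\Psi_{t'}(z)}/(n+1)$. The mean value inequality gives $\|g_n\|_{\mathcal E_{t''}}\le C\sqrt{n+1}\,(t')^{-n/2}$. With $p_k=\sum_{n\le k}t^{n/2}g_n$, it follows that
$$\|P(g-p_k)\|_\Pi\le C\|g-p_k\|_{\mathcal E_{t''}}\le C\sqrt{k+1}\,(t/t')^{k/2}.$$
The $p_k$ do not depend on $t'$, so we may let $t'\to1$. ∎

### A.4 Proof of Proposition 1

We first solve the Stein equation in some space $\mathcal E_{t_1}$. We then lower the parameter to the threshold.

**Lemma 4.** *There is $t_1<1$ such that, for every polynomial $p$, the equation $\mathcal L_{\rm SL}u=p-\Pi[p]$ has a solution with $u\in\mathcal E_{t_1}$ and $\nabla u\in\mathcal E_{t_1}^d$.*

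*Proof.* Take $u$ from (PV). Then $w=e^{-V/2}u$ satisfies $\Delta w=Ww+F$, where
$$W=\tfrac14\nabla V\cdot\nabla V-\tfrac12\Delta V,\qquad F=e^{-V/2}(p-\Pi[p]).$$
In this proof, constants without a subscript $p$ depend only on $V$.

Fix a real $x$ and $R\ge1$, and put $\Lambda=(|x|+R)^{q-1}$. On the complex ball $|z-x|\le2R$ we have $|V(z)-V(x)|\le CR\Lambda$. So $|F|$ on this ball, and $|w|$ on its real part, are bounded by
$$M=C_p(|x|+R)^{C_p}e^{-V(x)/2+CR\Lambda}.$$

Given $n$, put $\mu=\Lambda+n/R$. For $j\le n$, let $M_j$ be the largest modulus of a derivative of $w$ of order $j$ on the real ball of radius $R-j/\mu$ about $x$. On these balls, derivatives of $F$ of order $j$ are at most $M(C\mu)^j$. Derivatives of $W$ of order $i$ are at most $C\Lambda^2R^{-i}$, and they vanish for $i>2q$.

Apply (G) with $\delta=1/\mu$, together with Leibniz's rule and $\binom ji\le n^i$. For $j<n$ this gives
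$$M_{j+1}\le C\sum_{0\le i\le\min(j,2q)}\mu^{i+1}M_{j-i}+M(C\mu)^{j+1}.$$
By induction, $M_n\le MC^n(\Lambda+n/R)^n$.

Thus $w$ is real analytic, and its Taylor series at $x$ converges on a ball of radius $cR$. Since $R$ is arbitrary, $w$ is entire. Summing the series with $R=C(1+|y|)$ gives $|w(x+iy)|\le CMe^{CR\Lambda}$. By Young's inequality,
$$|u(x+iy)|\le C_p(|x|+R)^{C_p}e^{CR\Lambda}\le C_p\exp\big(\tfrac13Q(x)+C_0|y|^q\big),$$
where $C_0$ is independent of $p$. Apply Lemma 1(c), and increase the parameter slightly to accommodate $\nabla u$. ∎

**Lemma 5.** *Let $Q$ be convex and $\max\{\tau(f),t_\bullet\}<t<1$. Then $\mathcal L_\bullet u=f-\Pi[f]$ has a solution with components in $\mathcal E_t$.*

*Proof.* Write $\mathcal L=\mathcal L_\bullet$, and define $N$, $\nu$ and $\sigma$ as follows:

- for $\mathcal L_{\rm L}$, take $N=d$, $\nu=q-1$ and $\sigma(z,\eta)=\eta-\nabla Q(z)$;
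- for $\mathcal L_{\rm SL}$, take $N=1$, $\nu=2q-2$ and $\sigma(z,\eta)=\eta\cdot(\eta-\nabla Q(z))$.

By Lemma 1(a), $\sigma(z,2\partial\Psi_s)$ equals $-\xi_s(a)$ in the first case and $-\xi_s(a)\cdot\eta_s(a)$ in the second. It is homogeneous of degree $\nu$, and it is nonzero for $z\ne0$ and $s>t_\bullet$.

*Step 1: interpolating weights.* Choose $\max\{\tau(f),t_\bullet\}<t_0<t$, and take $t_1>t_0$ as in Lemma 4. Let $\vartheta$ be smooth and nonincreasing, equal to $t_1$ on $(-\infty,1]$ and to $t_0$ on $[2,\infty)$. Put
$$\phi_R(z)=\Psi_{\vartheta(\log|z|/\log R)}(z)+\epsilon|z|^q+(\nu+2)|z|^2 .$$
As $R\to\infty$, these weights increase to
$$\phi_*=\Psi_{t_1}+\epsilon|z|^q+(\nu+2)|z|^2,$$
and $\phi_R=\phi_*$ on $|z|\le R$.

Derivatives of order $j=1,2$ of $\vartheta(\log|z|/\log R)$ are $O(|z|^{-j}/\log R)$. So the variation of the parameter changes the gradient by $O(|z|^{q-1}/\log R)$ and the Levi form by $O(|z|^{q-2}/\log R)$. The Levi form of $|z|^q$ is at least $|z|^{q-2}I$, and that of $\log\langle z\rangle$ is at most $I$.

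Choose $\epsilon$ small, and then $R_0$ large. By compactness of $[t_0,t_1]$ and Lemma 1(d), we can arrange that $\Psi_{t_0}+2\epsilon|z|^q\le\Psi_t$, and that the following hold uniformly for $R\ge R_0$ and for $R=*$:

1. $|\nabla^j\phi_R|\le C\langle z\rangle^{q-j}$ for $j=1,2$.
2. The function $\sigma_R=\sigma(z,2\partial\phi_R)$ satisfies $|\sigma_R|\ge c|z|^\nu$ outside a fixed ball.
3. The Levi form of $\phi_R-l\log\langle z\rangle$ is at least $I$ for $0\le l\le\nu+1$.

Let $\mathcal H_R^l$ be the Hilbert space of entire functions with
$$\|g\|_{R,l}^2=\int|g|^2\langle z\rangle^{2l}e^{-2\phi_R}<\infty.$$
We omit $l$ when it is 0. For finite $R$, these are all the same space $\mathcal H^l$, with equivalent norms. There are continuous inclusions $\mathcal E_{t_0}\subset\mathcal H\subset\mathcal E_t$ and $\mathcal E_{t_1}\subset\mathcal H_*^\nu$.

By property 1, $\phi_R$ varies by $O(1)$ on the ball of radius $\frac12\langle z\rangle^{1-q}$ about $z$. Cauchy's estimate on these balls and Fubini's theorem show that differentiation maps $\mathcal H_R^{l+q-1}$ boundedly to $\mathcal H_R^l$. Hence $\mathcal L:(\mathcal H_R^\nu)^N\to\mathcal H_R$ is bounded. Let $\mathcal L_R^*$ be its adjoint.

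*Step 2: an estimate uniform in $R$.* Let $u\in(\mathcal H_R^\nu)^N$ and $h\in\mathcal H_R$. Since $\partial\bar h=0$, integration by parts moves each derivative from $u$ onto the weight and the coefficients. All terms are integrable by Step 1, and we obtain
$$\langle\mathcal Lu,h\rangle_R=\int\big(\sigma_R+O(\langle z\rangle^{\nu-1})\big)\cdot u\;\bar h\,e^{-2\phi_R}.\tag{3}$$

Given $h$, put $v=\chi\,\bar\sigma_R|\sigma_R|^{-2}h$. Here $\chi$ is a fixed smooth cutoff that vanishes on the ball of property 2 and equals 1 near infinity. Then
$$|v|\le C\langle z\rangle^{-\nu}|h|,\qquad|\bar\partial v|\le C\langle z\rangle^{-\nu-1}|h| .$$
By (H) and property 3, there is an entire $u$ with $\|u-v\|_{R,\nu+1}\le C\|h\|_R$. Thus $\|u\|_{R,\nu}\le C\|h\|_R$, and (3) gives
$$\big|\langle\mathcal Lu,h\rangle_R-\|h\|_R^2\big|\le C\|h\|_R\|h\|_{R,-1}.$$
It follows that $\|h\|_R\le C\|\mathcal L_R^*h\|_{R,\nu}+C\|h\|_{R,-1}$. The contribution to the last norm from outside a large fixed ball $K$ can be absorbed on the left. So
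$$\|h\|_R\le C\|\mathcal L_R^*h\|_{R,\nu}+C\|h\|_{L^2(K)},\tag{4}$$
with $C$ and $K$ independent of $R$.

Restriction to $K$ is compact by Montel's theorem. Hence (4) implies that $\mathcal L_R^*$ has closed range, and therefore so does $\mathcal L$. It now suffices to prove that $\ell(f-\Pi[f])=0$ for every nonzero continuous functional $\ell$ on $\mathcal H$ that vanishes on $\mathcal L(\mathcal H^\nu)^N$.

*Step 3: $\mathcal H^l$ is dense in $\mathcal H_*^l$ for $l=0$ and $l=\nu$.* Let $g\in\mathcal H^l_*$. Take a cutoff $\chi_R$ supported in $|z|\le R$, equal to 1 on $|z|\le R/2$, with gradient $O(1/R)$. By (H), there is $g_R\in\mathcal H^l$ with
$$\|g_R-\chi_Rg\|_{*,l}\le\|g_R-\chi_Rg\|_{R,l}\le CR^{-1}\|g\|_{*,l}.$$
Hence $g_R\to g$ in $\mathcal H_*^l$.

*Step 4: identification of $\ell$.* Write $\ell=\lambda_R\langle\cdot,h_R\rangle_R$, with $\|h_R\|_R=1$ and $\lambda_R>0$. Since $\mathcal L_R^*h_R=0$, estimate (4) gives $\|h_R\|_{L^2(K)}\ge c$. Also $\|h_R\|_*\le1$. Along a subsequence $R\to\infty$, the $h_R$ therefore converge locally uniformly to some nonzero $h\in\mathcal H_*$.

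Then $h_Re^{-\phi_R}\to he^{-\phi_*}$ weakly in $L^2(\mathbb C^d)$. For $g\in\mathcal H$, dominated convergence gives $ge^{-\phi_R}\to ge^{-\phi_*}$ strongly. Thus
$$\ell(g)/\lambda_R\to\langle g,h\rangle_* .$$
By Step 3 the limit is nonzero for some $g$. So $\lambda_R$ has a finite limit, and $\ell$ extends continuously to $\mathcal H_*$. By Step 3 again, the extension vanishes on $\mathcal L(\mathcal H_*^\nu)^N$.

Lemma 4 and the identity $\mathcal L_{\rm SL}=\mathcal L_{\rm L}\nabla$ now give $\ell(p-\Pi[p])=0$ for all polynomials $p$. By Lemma 2, $f_k\to f$ in $\mathcal E_{t_0}\subset\mathcal H$. Since $\Pi[f_k]=\Pi[f]$, we conclude that $\ell(f-\Pi[f])=0$. ∎

*Proof of Proposition 1.* The lower bound was noted in Section 3.1. The upper bound is trivial if the maximum is 1. Otherwise, take $\max\{\tau(f),t_\bullet\}<s<t<1$, and solve the Stein equation in $\mathcal E_s$ by Lemma 5. Approximate each component of the solution by Lemma 3. Taking real parts of the polynomial coefficients cannot increase the residual, because $f$ and $\mathcal L_\bullet$ are real. Hence $\rho_\bullet(f)\le t$. Let $t$ decrease to the maximum. ∎

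### A.5 Proof of Proposition 2

**Lemma 6.** *Let $\ell$ be a linear functional on polynomials that vanishes on $\mathcal L_{\rm L}\mathcal P_k^d$ for all $k$. Suppose that $|\ell(p)|\le Cs^{-k/2}\|p\|_\Pi$ for all $k$ and $p\in\mathcal P_k$, and that $\ell(f_k-\Pi[f])$ has a nonzero limit. Then $J_k^{\rm L}\ge cs^k$ for large $k$.*

*Proof.* Let $u$ attain $J^{\rm L}_k$. The projection of the centred residual onto $\mathcal P_{k+q}$ is $p=f_{k+q}-\Pi[f]-\mathcal L_{\rm L}u$, so $\|p\|_\Pi^2\le J_k^{\rm L}$. But $\ell(p)=\ell(f_{k+q}-\Pi[f])$ stays away from zero. ∎

*Proof of Proposition 2.* By (1), $\xi_{\beta_q}(e^{i\gamma}x)=0$ for real $x$. Hence $2\partial\Psi_{\beta_q}=\nabla Q$ on $\zeta\mathbb R^d$, and Euler's identity gives
$$\Psi_{\beta_q}(\zeta x)=\mathrm{Re}\,Q(\zeta x).\tag{5}$$
By Lemma 1(a), the functional
$$\ell(g)=\int_{\mathbb R^d}g(\zeta x)\,e^{-V(\zeta x)}\,\mathrm dx$$
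is therefore continuous on $\mathcal E_t$ for every $t<\beta_q$. It vanishes on polynomial CVs, because $e^{-V}\mathcal L_{\rm L}u=\nabla\cdot(ue^{-V})$. If $\tau(f)<\beta_q$ and $D(f)\neq0$, Lemma 2 verifies the hypotheses of Lemma 6 for every $s<\beta_q$. This proves the lower bound.

For (i) and (ii), we first locate $\zeta=e^{i\theta_0}$, where $0<\theta_0\le\pi/2$. As $\zeta$ depends only on $q$, we may take $d=1$ and $Q=x^q$ for this purpose. Lemma 1(a) then gives
$$\Psi_t(e^{i\theta})=\frac r2\binom qr\int_0^tv^{r-1}\Big(\frac{\cos^2\theta}{(1+v)^2}+\frac{\sin^2\theta}{(1-v)^2}\Big)^r\mathrm dv,$$
which is nondecreasing in $\theta\in[0,\pi/2]$. The functions $\Psi_{\beta_q}$ and $\mathrm{Re}\,z^q$ have equal gradients at $\zeta$. So $\sin q\theta_0\le0$, and $\theta_0\ge\pi/q$. Also $\cos q\theta_0>0$ by (5). The component $S$ of $\{\lambda:\mathrm{Re}\,\lambda^q>0\}$ containing $\zeta$ is therefore a sector centred on a nonreal $q$-th root of unity $\zeta_0$.

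Return to general $V$, and put $F(b)=\ell(e^{b\cdot z})$ and $Z(b)=\Pi[e^{b\cdot x}]$. Both are entire. Injectivity of the Fourier transform shows that $F\not\equiv0$. The function
$$\lambda\mapsto\lambda^d\int e^{\lambda b\cdot x-V(\lambda x)}\,\mathrm dx$$
is holomorphic on $S$ and constant along rays, so it is constant. We may thus replace $\zeta$ by $\zeta_0$ when estimating $|F|$.

Let $Q^*(b)=\sup_x(b\cdot x-Q(x))$. As $|b|\to\infty$ in $\mathbb R^d$, Laplace's principle gives
$$\log Z(b)=(1+o(1))Q^*(b),\qquad\log|F(b)|\le\big(|\mathrm{Re}\,\zeta_0|^{q/(q-1)}+o(1)\big)Q^*(b).$$
Hence $F/Z\to0$. Since $F\not\equiv0$, the real-analytic function $\partial_{b_1}(F/Z)$ is not identically zero.

If $D$ vanished on all polynomials, comparing Taylor coefficients would give $F=\ell(1)Z$. This is impossible, which proves (i). For the potential $V-b\cdot x$ we have $D(x_1)=Z\,\partial_{b_1}(F/Z)$, which proves (ii). In case (iii), $V(ix)$ is real, so
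$$D(x_1^2)=-\int\big(x_1^2+\Pi[x_1^2]\big)e^{-V(ix)}\,\mathrm dx<0.\qquad∎$$

### A.6 Proof of Proposition 3

At $t=1$ we have $\eta_1=\bar\xi_1$, so $\xi_1\cdot\eta_1=|\xi_1|^2$. If this vanishes, then $\nabla Q(a+\bar a)=0$. Euler's identity forces $a=ix$ with $x$ real. Since $B(-1)\ne0$, equation (1) gives $x=0$. Hence $t_{\rm SL}<1$.

For $q=4$, let $Q[\cdot,\cdot,\cdot,\cdot]$ be the symmetric multilinear form of $Q$. Put $T=Q[a,a,a,\cdot]$ and $U=Q[a,a,\bar a,\cdot]$. Then
$$\xi_t=4(T+3tU),\qquad\eta_t=4t^2(3\bar U+t\bar T).$$

(i) The bilinear form $A=Q[a,\bar a,\cdot,\cdot]=H_1(a)/24$ is real and positive semidefinite. By Cauchy–Schwarz, $|A(a,a)|\le A(a,\bar a)=Q_2(a)/6$. For $a\ne0$ and $t>1/3$, this gives
$$\mathrm{Re}(\xi_t\cdot\bar a)=4\,\mathrm{Re}\,A(a,a)+12t\,A(a,\bar a)\ge4(3t-1)A(a,\bar a)>0.$$

(ii) On a single block with coefficient 1, we have $T=(a\cdot a)a$ and $3U=2|a|^2a+(a\cdot a)\bar a$. So
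$$9|U|^2=4|a|^6+5|a\cdot a|^2|a|^2\ge9|T|^2 .$$
Summing over blocks gives $|T|\le|U|$, with $U\neq0$ when $a\ne0$. For $1/3<t\le1$,
$$\frac{\mathrm{Re}(\xi_t\cdot\eta_t)}{16t^2}\ge t|T|^2+9t|U|^2-3(1+t^2)|T||U|=(3t|U|-|T|)(3|U|-t|T|)>0 .$$

(iii) If $a_j\ne0$, the $j$-th component of $\xi_t(a)$ is $qc_ja_j^{q-1}B(t\bar a_j/a_j)$. This is nonzero for $t>\beta_q$. For $0<t<1$ and $a\neq0$ we also have $\eta_t\ne0$, because $\mathrm{Re}(\eta_t\cdot z)=q\Psi_t(z)>0$. When $d=1$, it follows that $t_{\rm SL}=t_{\rm L}$.

The reverse inequalities $t_\bullet\ge\beta_q$ were noted in Section 3.2. ∎

### A.7 Proof of Proposition 4

For real $v$ and complex $w\ne0$, put $z(v,w)=|v|^{1/2}(w,\ \mathrm{sgn}(v)/w)$. Then
$$V(z(v,w))=v^2\big(1+\epsilon(w^4+w^{-4})\big).$$
For an entire function $G=\sum c_{jl}z_1^jz_2^l$, the mean of $G(z(v,w))$ over $|w|=1$ is $[G](v)=\sum_jc_{jj}v^j$. Hence
$$[\partial_1G]=\tfrac{\mathrm d}{\mathrm dv}[z_2G],\qquad[\partial_2G]=\tfrac{\mathrm d}{\mathrm dv}[z_1G].$$
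On $|w|=1$, the potential is real and at least $(1-2\epsilon)v^2$. So the functional
$$\ell(p)=\int_{\mathbb R}[pe^{-V}](v)\,\mathrm dv$$
is well defined on polynomials, vanishes on polynomial CVs, and has $\ell(1)>0$. The substitution $w\mapsto iw$ gives $\ell(z_1^2)=0$. Thus $\ell(f-\Pi[f])\ne0$.

Let $p\in\mathcal P_k$ and $s<1$. Lemmas 1(b) and 2 give
$$M:=\sup_{\mathbb R^2}|p|e^{-V/2}\le C_{s,\epsilon}\,s^{-k/2}\|p\|_\Pi .$$
Put $L=(4\epsilon)^{-1/4}$ and $K=\{w\in\mathbb R:L^{-1}\le|w|\le L\}$. On $K$, the Laurent polynomial $w\mapsto p(z(v,w))$ is bounded by $Me^{3v^2/4}$.

Let $g_K$ be the Green function of $K$ with pole at infinity. The set $K$ is invariant under $w\mapsto1/w$, so the maximum principle gives
$$|p(z(v,w))|\le M\exp\big(\tfrac34v^2+kg_K(w)+kg_K(1/w)\big).$$
Now $g_K(w)=\frac12g_{[L^{-2},L^2]}(w^2)$. When $|w|=1$, the point $w^2$ is within distance 2 of an endpoint of this interval, whose length is comparable to $L^2$. The Green function of an interval grows like a square root near its endpoints. So $g_K(w)\le C/L$ with $C$ absolute.

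Since $1-2\epsilon>3/4$, we obtain
$$|\ell(p)|\le C_{s,\epsilon}\,s^{-k/2}e^{2Ck/L}\|p\|_\Pi .$$
Apply Lemma 6, and let $s\to1$. ∎

### A.8 Proof of Proposition 5

Let $\mathbf e(x)$ list an $L^2(\Pi)$-orthonormal basis of the span of $\mathbf b$. This span lies in $\mathcal P_{k+q}$, so Lemma 2 gives
$$|\mathbf e(x)|^2\le Cs^{-k}e^{2\psi(t)Q(x)}\qquad(0<s<t<1).$$
Choose $\kappa<\kappa'<\kappa''<\kappa_q$, and put $t=1-\delta/\kappa''$. For small $\delta\in(0,1)$, Lemma 1(b) gives $2(1+\delta)\psi(t)<1$. With $s$ close to $t$, we also have $s^{-(1+\delta)}\le e^{\delta/\kappa'}$. Hence
$$\Pi\big[|\mathbf e|^{2+2\delta}\big]\le Ce^{k\delta/\kappa'}\le Cn^{\delta-c}.\tag{6}$$

For independent centred variables, $\mathbb E|\sum X_i|^{1+\delta}\le2\sum\mathbb E|X_i|^{1+\delta}$ (von Bahr and Esseen, 1965). Apply this to each entry of the empirical Gram matrix of $\mathbf e$. By (6), its deviation from the corresponding entry of $I$ has $(1+\delta)$-th moment $O(n^{-c})$. There are $O(k^{2d})$ entries. So, with probability tending to one, the matrix is within $\frac12$ of $I$ in operator norm.

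Condition on a first part of the sample for which this holds. Then $\frac23I\preceq\Pi[\varphi\varphi^\top]\preceq2I$ and $|\varphi|^2\le2|\mathbf e|^2$. By (6), for large $n$,
$$\Pi\big[\varphi\varphi^\top\mathbf 1\{\alpha|\varphi|^2\le1\}\big]\succeq\big(\tfrac23-\alpha^\delta\,\Pi[|\varphi|^{2+2\delta}]\big)I\succeq\tfrac12I .$$

Let $\theta^*$ be the population least-squares coefficient. Put $\varepsilon=f-\theta^*\cdot\varphi$, so that $\Pi[\varepsilon^2]=J_k^\bullet$, and put $v=\theta-\theta^*$. We use the usual one-step bound for gradient descent on squared loss (cf. Cesa-Bianchi et al., 1996). An update that is not skipped satisfies
$$|v_{\rm new}|^2\le|v|^2+2\alpha(\varepsilon-v\cdot\varphi)\,v\cdot\varphi+\alpha(\varepsilon-v\cdot\varphi)^2=|v|^2+\alpha\varepsilon^2-\alpha(v\cdot\varphi)^2 .$$
Therefore $\mathbb E|v_{\rm new}|^2\le(1-\alpha/2)\,\mathbb E|v|^2+\alpha J_k^\bullet$. After $m$ steps,
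$$\mathbb E\,\mathrm{Var}_\Pi[f-g]\le J_k^\bullet+2\,\mathbb E|v|^2\le5J_k^\bullet+Ce^{-(\log m)^2/2}=O(\rho^k).$$
Given $g$, the estimator is unbiased and has variance $\mathrm{Var}_\Pi[f-g]/m$. Chebyshev's inequality completes the proof. ∎
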